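# When Kernel Dependence Maximization Learns Linear Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

SSL-HSIC maximizes a kernel measure of dependence between representations and image identities, on the grounds that kernels respond to geometry while mutual information does not. We determine which geometry is selected. We study the population loss over measurable unit-norm encoders, for images made of i.i.d. latent factors that are augmented independently. Suppose that the positive-pair operator of one factor is compact, that its leading nontrivial eigenvalue lies in $(0,1)$, and that the corresponding eigenfunctions have four moments. For Gaussian and inverse multiquadric kernels of every bandwidth, there is then a finite threshold on the regularization weight. Above it, near-optimal encoders become affine in these eigenfunctions as the output dimension grows, with effective rank proportional to the dimension. Below it, their effective rank stays bounded. For Gaussian factors in high dimension, above the threshold, and with centered encoders or wide kernels, the minimizers are exactly the normalized orthogonal projections. Among factors with a pair density, compactness is also necessary for every bandwidth to have a finite threshold over centered encoders. In contrast, when Gaussian factors far outnumber outputs, maximizing mutual information under fixed output noise drives linear decodability per output dimension to zero.

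## 1 Introduction

Self-supervised representations are usually judged by what a linear probe can read from them. Mutual information (MI) cannot explain success on this test, since an invertible scrambling of the features leaves it unchanged [2]. Li, Pogodin, Sutherland and Gretton [1] therefore proposed SSL-HSIC, which measures dependence with a kernel. They found that nonlinear kernels give better linear probes than the linear kernel does.

Their argument leaves a gap. A nonlinear kernel rewards structure that is linear in its feature space, which need not be linear in the encoder's output. It also rewards uneven alignment: by convexity, it prefers a hash that occasionally maps two views to the same point over a smooth code with the same average similarity. So SSL-HSIC could favor the scrambled representations that it was designed to exclude.

We show that both outcomes occur, and identify what separates them for i.i.d. latent factors. The main tool is a dimension-free inequality, valid for compact factors. It bounds everything an encoder can gain over the best high-dimensional affine code by a multiple of $\sqrt{\mathrm{HSIC}(Z,Z)}$, the regularizer of [1].

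Our contributions concern the population loss with at least as many latent features as outputs:

- For compact factors satisfying the conditions of Section 3, we find a threshold on the regularization weight. It separates solutions of bounded effective rank from asymptotically affine solutions of high effective rank.
- For Gaussian factors above the threshold, with centered encoders or wide kernels, we find all minimizers in every sufficiently large dimension.
- For Gaussian factors that far outnumber the outputs, we show that MI with output noise strictly prefers codes with vanishing linear content.
- When augmentations preserve arbitrarily rare events, we show that narrow kernels prefer hashing to centered linear codes. For factors with a pair density, this happens exactly when compactness fails.

## 2 Background

### 2.1 Self-supervised learning and identifiability

With a linear similarity and a whitening constraint or quadratic penalty, optimal features are eigenfunctions of the positive-pair operator. This underlies slow feature analysis [7] and spectral contrastive learning [4]. Klindt et al. [6] use it to prove linear identifiability of Gaussian latents, with quadratic alignment, whitened outputs and equal latent and output dimensions. Zimmermann et al. [5] prove identifiability for InfoNCE when the similarity matches the conditional law of positive pairs. Kernel tests of uniformity are analyzed in [8, 9].

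These arguments do not handle an unmatched nonlinear kernel in the alignment term. That problem is a form of *noise stability* for sphere-valued functions. Hwang et al. [10] raised the optimality of normalized projections for the linear kernel on Gaussian space, without a regularizer. Our use of hypercontractivity follows bounds on hash collisions [11, 12], which treat the exact-match kernel.

### 2.2 The SSL-HSIC loss

Let $X,X'$ be conditionally i.i.d. views of an image $Y$, and let $X''$ be a view of an independent image. An *encoder* is a measurable map $f$ into the unit sphere of $\mathbb R^d$. It is *centered* if $\mathbb Ef=0$. Write $Z=f=f(X)$, $f'=f(X')$ and $f''=f(X'')$, and likewise for other functions of a view.

We use kernels $\kappa(z\cdot z')$ with $\kappa(t)=\sum_j a_jt^j$. We call $\kappa$ **admissible** if $a_j\ge0$, $\sum j^2a_j<\infty$, $\kappa$ is convex on $[-1,1]$, and $\kappa'(-1)>0$. It is **wide** if, in addition, $(1-t)\kappa'(t)$ strictly decreases on $[0,1]$.

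The Gaussian kernel $e^{-\beta|z-z'|^2/2}$ and the inverse multiquadric (IMQ) kernel $(1+|z-z'|^2/b^2)^{-1/2}$ are always admissible. They are wide for $\beta\le1$ and $b\ge1$, respectively.

Let $\phi(z)=(\sqrt{a_j}\,z^{\otimes j})_{j\ge0}$, and let $C_f$ be the covariance operator of $\phi(Z)$. Put

$$S(f)=\mathbb E\kappa(f\cdot f'),\qquad U(f)=\mathbb E\kappa(f\cdot f''),\qquad H(f)=\|C_f\|_{HS}.$$

In the normalization of [1], the Hilbert–Schmidt Independence Criterion [3] satisfies $\mathrm{HSIC}(Z,Y)=S-U$ and $\mathrm{HSIC}(Z,Z)=H^2$. The population loss is

$$L_\gamma(f)=-S(f)+U(f)+\gamma H(f).$$

Write $m=\mathbb Ef$, $s=|m|^2$, $\Sigma=\mathrm{Cov}(f)$ and $\sigma=\|\Sigma\|_F$. The *effective rank* is $(\operatorname{tr}\Sigma)^2/\sigma^2$. For every constant $k_0$,

$$a_1\sigma\le H(f)\le\|\kappa(f\cdot f'')-k_0\|_2. \tag{1}$$

Indeed, $a_1\Sigma$ is a block of $C_f$, and $H$ is the $L^2$ norm of the doubly centered kernel.

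## 3 Linear representations from kernel dependence maximization

Let $Y=(Y_1,\dots,Y_n)$ have i.i.d. coordinates in a standard Borel space. A view applies the same random transformation independently to each coordinate. One factor may be a block of dependent variables, such as content together with style. The encoder may see $X$ through any measurable injection into a standard Borel space, since this does not change the available functions.

Define $Ag(x)=\mathbb E[g(X_1')\mid X_1=x]$. This Markov operator is positive semidefinite. Let $\rho$ be its norm on mean-zero functions. **We assume $0<\rho<1$ throughout.**

In this section we also assume that $A$ is **compact** and that its $\rho$-eigenfunctions lie in $L^4$. Both conditions hold for finite alphabets and for bounded pair densities (relative to the product of the marginals). They also hold for *Gaussian factors*, where $X=\sqrt\rho\,Y+\sqrt{1-\rho}\,\xi$ with $Y,\xi$ independent standard Gaussian vectors.

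Let $\psi$ list an orthonormal basis of the $\rho$-eigenspace, and let $\Psi=(\psi(X_1),\dots,\psi(X_n))$. These are the most predictable features of the factors. For Gaussian factors, $\Psi=X$. Decompose

$$f=m+B\Psi+r,\qquad B=\mathbb E[f\Psi^\top],\qquad \varepsilon^2=\mathbb E|r|^2,$$

and put

$$\rho_s=\rho+(1-\rho)s,\qquad V(s)=\kappa(\rho_s)-\kappa(s).$$

Positive constants $c,C$, and the meaning of "large $d$", depend only on the law of one factor, the kernel and $\gamma$. They never depend on $n$ or $f$.

**Theorem 3.1.** *For every admissible kernel, all $n,d$ and every encoder,*

$$\mathrm{HSIC}(Z,Y)\le V(s)-c\,\varepsilon^2+C\sigma(s+\sigma). \tag{2}$$

The spectral bound applied to $\phi(f)$ gives the $j$th tensor power a correlation of up to $\rho$. Appendix A shows that, when $\sigma$ is small, the $j$th tensor power of $f-m$ can achieve essentially only $\rho^j$. Linear codes attain these bounds for all $j$ at once.

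### 3.1 The regularization threshold

Fix one of two classes: all encoders, or centered encoders. Let $V_*=\max_{[0,1]}V$ for the first and $V_*=V(0)$ for the second. Define

$$\gamma_*=\inf\{\gamma\ge0:\ L_\gamma(f)\ge-V_*\text{ for all }n,d\text{ and all }f\text{ in the class}\}.$$

Call $f$ *near-optimal* if its loss is within $1/d$ of the infimum over the class, for the given $n,d$.

**Theorem 3.2.** *For every admissible kernel and either class, $\gamma_*<\infty$. Let $d$ be large, let $\dim\Psi\ge d$, and let $f$ be near-optimal.*

*(a) If $\gamma>\gamma_*$, then $\varepsilon^2\le C/\sqrt d$, $\operatorname{tr}\Sigma\ge c$, and the effective rank is at least $cd$.*

*(b) If $\gamma>\gamma_*$, and the class is centered or the kernel is wide, then $s+\varepsilon^2\le C/d$. Moreover, some matrix $O$ with $OO^\top=I_d$ satisfies*

$$\mathbb E\big|f-O\Psi/\sqrt d\,\big|^2\le C/\sqrt d.$$

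*(c) If $0\le\gamma<\gamma_*$, the effective rank is at most $C$.*

In (b), a linear probe recovers $d$ orthonormal combinations of the features with average squared error $O(d^{-1/2})$. If $\dim\Psi=d$, it recovers all of them. The kernel need not match the augmentation, and whitening is a conclusion.

Case (c) does occur. For Gaussian factors, centered encoders and large $\beta$, the one-bit encoder $\operatorname{sign}(X_1)$ has $\mathrm{HSIC}(Z,Y)=(1-e^{-2\beta})\arcsin(\rho)/\pi>V_*$.

### 3.2 Exact minimizers for Gaussian factors

**Theorem 3.3.** *Take Gaussian factors, an admissible kernel and $\gamma>\gamma_*$. Assume that the class is centered or the kernel is wide. For all large $d$ and every $n\ge d$, the minimizers of $L_\gamma$ are exactly the maps*

$$f(X)=OX/|OX|\quad\text{almost surely},\qquad OO^\top=I_d.$$

*For centered encoders and the Gaussian kernel with $\beta=1$, we have $\gamma_*\le\sqrt2$ for every $\rho$.*

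The last bound covers the weight $\gamma=3$ used in [1]. Their entropy criterion for the bandwidth selects $\beta=1$ for centered unit-norm features, whose mean squared distance is $2$.

### 3.3 Connection to mutual information

One can give MI a geometry by adding output noise, as in InfoMax [16]. Fix $\varsigma>0$ and let $W=\sqrt d\,f(X)+\varsigma\xi_0$, with $\xi_0$ an independent standard Gaussian vector. Let $R_i^2$ be the fraction of the variance of $X_i$ explained by affine regression on $W$, and set $\mathcal R(f)=\frac1d\sum_{i\le n}R_i^2$. The minimizers in Theorem 3.3 have $\mathcal R\to1/(1+\varsigma^2)$.

**Proposition 3.4.** *Take Gaussian factors, with $d\to\infty$ and $n/d\to\infty$. Every sequence of encoders within $o(d)$ of maximizing $I(W;Y)$ over all encoders has $\mathcal R(f)\to0$.*

The proof uses classical coding theory, where linear transmission is known to be suboptimal under bandwidth mismatch (see [17]).

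## 4 Removing compactness

Say that a factor has *stable rare events* if, for some $\theta_0>0$, there are sets $\mathcal S$ of arbitrarily small positive probability with

$$\Pr(X_1'\in\mathcal S\mid X_1\in\mathcal S)\ge\theta_0.$$

The definition of $\gamma_*$ still makes sense without compactness.

**Theorem 4.1.** *Suppose the factor has stable rare events, and take centered encoders. For every sufficiently narrow Gaussian kernel, $\gamma_*=\infty$. If also the $\rho$-eigenspace is finite-dimensional and contained in $L^4$, then for each large $\gamma$, all large $d$ and $n\ge d$, near-optimal encoders have $\varepsilon\ge c$.*

*Every noncompact factor with a pair density has stable rare events.*

Together with Theorem 3.2, this gives a characterization. Among factors with a pair density and $\rho$-eigenfunctions in $L^4$, **the centered threshold is finite for every admissible kernel if and only if $A$ is compact.**

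Masking gives an extreme example, which can be solved in every dimension $d\ge2$.

**Proposition 4.2.** *Let the factors be atomless. Suppose a view keeps each factor with probability $\sqrt\rho$ and otherwise resamples it. Take any Gaussian or IMQ kernel, $d\ge2$ and $0\le\gamma<\rho\sqrt d/2$. The minimizers are exactly the encoders that depend on a single factor and have uniform output.*

For $\gamma=3$ and $d=256$, as in [1], this applies whenever $\rho>3/8$. All but one factor is discarded, and the remaining factor may be scrambled by any measure-preserving map.

## 5 Conclusions

For compact i.i.d. factors, the square-root regularizer removes the advantage that a nonlinear kernel gives to nonlinear codes. When rare events survive augmentation, no regularization weight does so for all bandwidths.

The results concern global optima of the population loss, at the layer where the loss is applied. They do not cover training dynamics or target networks. The required dimension is not explicit, and we have not determined whether $\gamma=3$ exceeds the threshold for the IMQ kernel used in [1].

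# Appendices

Write $T=A^{\otimes n}$, so that $\mathbb E[g\cdot g']=\langle g,Tg\rangle$. Unmarked norms of functions are $L^2$ norms. Extend $\kappa$ by its tangent lines outside $[-1,1]$, and put $\kappa_0(t)=\kappa(t)-\kappa'(-1)t$. Both functions are nondecreasing and Lipschitz, with Lipschitz derivatives.

## A Proof of the dependence inequality

### A.1 Hypercontractivity and tensor powers

For $0<\lambda<1$, call a positive semidefinite Markov operator $R$ *$\lambda$-hypercontractive* if $\langle F,RF\rangle\le\|F\|_{1+\lambda}^2$ for all $F$. We use two standard facts [13, Chapters 10–11]:

- For Gaussian factors, $T$ is $\rho$-hypercontractive.
- On a finite space with smallest atom $\alpha$, the operator $(tI+(1-t)\mathbb E)^{\otimes n}$ is $(t/\alpha)$-hypercontractive for $0<t<\alpha$.

**Lemma A.1.** *Let $(X,X')$ be generated by a $\lambda$-hypercontractive $R$, and put $\theta=(1-\lambda)/(1+\lambda)$. For vector-valued $g$ with $|g|\le1$, and $\beta>0$,*

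$$\mathbb Ee^{\pm\beta g\cdot g'}\le e^{\beta\lambda}\big(\mathbb Ee^{\beta(1+\lambda)^2g\cdot g''}\big)^\theta.$$

*Proof.* All moments $\mathbb E(g\cdot g')^j=\langle g^{\otimes j},Rg^{\otimes j}\rangle$ are nonnegative, so it suffices to treat the plus sign.

Let $p=1+\lambda$, so $2/p=1+\theta$. For a standard Gaussian vector $\omega$, set $F_\omega=\exp(\sqrt\beta\,\omega\cdot g-\beta|g|^2/2)$ and $M_\omega=\mathbb E_XF_\omega^p$. Hypercontractivity and Hölder's inequality give

$$\mathbb Ee^{\beta g\cdot g'}=\mathbb E_\omega\langle F_\omega,RF_\omega\rangle\le\mathbb EM_\omega^{1+\theta}\le(\mathbb EM_\omega)^{1-\theta}(\mathbb EM_\omega^2)^\theta.$$

Integrating over $\omega$ gives $\mathbb EM_\omega\le e^{\beta p\lambda/2}$ and $\mathbb EM_\omega^2\le e^{\beta p\lambda}\,\mathbb Ee^{\beta p^2g\cdot g''}$. ∎

In general $T$ is not $\rho$-hypercontractive. We obtain the sharp constant $\rho$ by comparing $T$ with a much noisier operator.

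**Lemma A.2.** *For each $\delta>0$ there is $\alpha>0$ such that, for every $n$ and $0<t<\alpha$, some $(t/\alpha)$-hypercontractive $R_t$ satisfies*

$$T\preceq t^{1-j}R_t+(\rho^j+j\delta)I\qquad\text{for all }j\ge1. \tag{3}$$

*Proof.* Conditional expectations onto an increasing, generating sequence of finite partitions converge strongly to $I$. Since $A$ is compact, one of them, $P$, satisfies $\|A-PAP\|\le\delta$. Let $\alpha$ be its smallest positive cell mass, and set $R_t=(tP+(1-t)\mathbb E)^{\otimes n}$. This is $(t/\alpha)$-hypercontractive because conditional expectation contracts $L^p$.

Decompose each coordinate's $L^2$ space into constants and mean-zero functions. Both operators preserve the resulting tensor summands. Consider a summand with $i$ mean-zero coordinates. If $i\ge j$, then $T\preceq\rho^jI$ there. If $i<j$, then

$$T\preceq(PAP)^{\otimes i}+i\delta I\preceq P^{\otimes i}+i\delta I=t^{-i}R_t+i\delta I.\qquad∎$$

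**Lemma A.3.** *The following hold uniformly in $n$ and $d$.*

*(i) If $F$ is supported on a set of probability at most $\mu$, then $\langle F,TF\rangle\le\chi(\mu)\|F\|^2$, where $\chi\le1$ and $\chi(\mu)\to0$ as $\mu\to0$.*

*(ii) $\mathbb E(f\cdot f'-\rho_s)_+\to0$ as $\sigma\to0$, uniformly over encoders.*

*Proof.* (i) Choose $j$, then $\delta$, to make $\rho^j+j\delta$ small. With $t=\alpha/2$, Hölder's inequality gives $\langle F,R_tF\rangle\le\|F\|_{3/2}^2\le\mu^{1/3}\|F\|^2$. Apply (3).

(ii) Take any sequence with $\sigma\to0$. Passing to a subsequence, assume $s\to\bar s$. Let $f_0=f-m$ and $g=f_0/2$. Then $|g|\le1$ and $\mathbb E(g\cdot g'')^2=\sigma^2/16\to0$.

For pairs generated by $R_t$, Lemma A.1 gives $\limsup\mathbb Ee^{\beta|g\cdot g'|}\le2e^{\beta t/\alpha}$ for every $\beta$. Hence $|g\cdot g'|\le t/\alpha+o(1)$ in probability, and

$$\limsup\,\langle g^{\otimes j},R_tg^{\otimes j}\rangle\le(t/\alpha)^j.$$

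Also $|f_0|^2=1-s-2m\cdot f_0$ and $\mathbb E(m\cdot f_0)^2\le s\sigma\to0$. For the original positive pairs, (3) therefore yields

$$\limsup\mathbb E(f_0\cdot f_0')^j\le(4/\alpha)^j\,t+(\rho^j+j\delta)(1-\bar s)^j.$$

Let $t\to0$, then $\delta\to0$. Markov's inequality with large even $j$ gives $f_0\cdot f_0'\le\rho(1-\bar s)+o(1)$ in probability. Finally, $f\cdot f'=s+m\cdot(f_0+f_0')+f_0\cdot f_0'$, and all these variables are bounded. ∎

### A.2 An expansion around the affine part

The next lemma does not use compactness, provided $\psi$ is finite-dimensional and in $L^4$.

**Lemma A.4.** *There is a mean-zero variable $\mathcal E$ with $\mathbb E\mathcal E^2\le C\sigma(s+\sigma+\varepsilon)$ such that*

$$f\cdot f'=\rho_s+r\cdot r'-\tfrac\rho2(|r|^2+|r'|^2)+\mathcal E. \tag{4}$$

*Proof.* Put $\ell=B\Psi$, so that $\mathbb E|\ell|^2=1-s-\varepsilon^2$ and $\mathbb E[\ell'\mid X]=\rho\ell$. Define

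$$\tau=m\cdot(f-m),\qquad q=|\ell|^2-\mathbb E|\ell|^2,\qquad q_1=\ell\cdot\ell'-\rho\,\mathbb E|\ell|^2.$$

The constraint $|f|=1$ reads $2r\cdot\ell=\varepsilon^2-q-2\tau-|r|^2$. Expanding $f\cdot f'$ gives (4) with

$$\mathcal E=q_1-\tfrac\rho2(q+q')+(1-\rho)(\tau+\tau')+r\cdot(\ell'-\rho\ell)+r'\cdot(\ell-\rho\ell').$$

Each term has mean zero, and $\mathbb E\tau^2\le s\sigma$.

Split $B$ into blocks $B_i$, one per factor. Since $BB^\top\preceq\Sigma$, we have $\sum_{ij}\|B_i^\top B_j\|_F^2\le\sigma^2$. In the block expansions of $q$ and $q_1$, centered terms with different index sets $\{i,j\}$ are orthogonal. As $\psi\in L^4$, this gives $\|q\|+\|q_1\|\le C\sigma$.

The conditional covariance of $\ell'$ given $X$ is $\Gamma=\sum_iB_i\Gamma_iB_i^\top$, where $\Gamma_i=\mathrm{Cov}(\psi(X_i')\mid X_i)$. Thus

$$\mathbb E\|\Gamma\|_F^2\le\sum_{ij}\mathbb E\big[\|\Gamma_i\|_{op}\|\Gamma_j\|_{op}\big]\,\|B_i^\top B_j\|_F^2\le C\sigma^2.$$

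It follows that $\mathbb E(r\cdot(\ell'-\rho\ell))^2=\mathbb E\,r^\top\Gamma r\le C\sigma\|r\|_4^2$.

Finally, $|r|^2\le8+2|\ell|^2\le10+2|q|$. Multiplying by $|r|^2$ and integrating gives $\|r\|_4^4\le10\varepsilon^2+C\sigma\|r\|_4^2$, so $\|r\|_4^2\le C(\varepsilon+\sigma)$. ∎

### A.3 Proof of Theorem 3.1

By compactness, $T\preceq\rho_2I$ on the orthogonal complement of the constants and $\Psi$, for some $\rho_2<\rho$ independent of $n$. Hence

$$\mathbb E f\cdot f'\le\rho_s-(\rho-\rho_2)\varepsilon^2.$$

Jensen's inequality gives $U\ge\kappa(s)$. Since $\kappa'(-1)>0$, it remains to prove that, for each $\delta>0$,

$$\mathbb E\kappa_0(f\cdot f')\le\kappa_0(\rho_s)+\delta\varepsilon^2+C_\delta\,\sigma(s+\sigma). \tag{5}$$

Fix $\eta>0$, and split $r=g+h$ with $g=r\mathbf 1_{|r|\le\eta}$. The support of $h$ has probability at most $\mu=\varepsilon^2/\eta^2$. Put

$$J=g\cdot g'-\tfrac\rho2(|g|^2+|g'|^2),\qquad K=|h||h'|+|h||g'|+|g||h'|.$$

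By (4), $f\cdot f'\le\rho_s+J+\mathcal E+K$. Using $\mathbb Er=0$ and Lemma A.3(i), we have

$$\mathbb EJ\le|\mathbb Eg|^2=|\mathbb Eh|^2\le\mu\varepsilon^2,\qquad \mathbb EJ^2\le4\eta^2\varepsilon^2,\qquad \mathbb EK\le3\sqrt{\chi(\mu)}\,\varepsilon^2.$$

The last bound uses Cauchy–Schwarz for the form $\langle\cdot,T\cdot\rangle$. Monotonicity of $\kappa_0$ and Taylor's formula now give

$$\mathbb E\kappa_0(f\cdot f')\le\kappa_0(\rho_s)+C\big(\eta^2+\mu+\sqrt{\chi(\mu)}\big)\varepsilon^2+C\sigma(s+\sigma+\varepsilon).$$

Choose $\eta$ small, then $\varepsilon_0$ small, and use $C\sigma\varepsilon\le\delta\varepsilon^2/2+C_\delta\sigma^2$. This proves (5) for $\varepsilon\le\varepsilon_0$.

If $\varepsilon>\varepsilon_0$, Lemma A.3(ii) gives (5) whenever $\sigma$ is below some $\sigma_0>0$. If $\sigma\ge\sigma_0$, then (5) holds after enlarging $C_\delta$. ∎

## B The regularization threshold

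**Lemma B.1.** *If an encoder $v$ has $|\mathbb Ev|<1/8$ and $\|\mathbb Evv^\top\|_{op}\le1/2$, then some centered encoder is within $16|\mathbb Ev|$ of it pointwise.*

*Proof.* For $|a|\le1$ we have $|v-a|\ge1-a\cdot v+\frac14(|a|^2-(a\cdot v)^2)$. Hence $\mathbb E|v-a|\ge1-|a||\mathbb Ev|+|a|^2/8$. A minimizer of $\mathbb E|v-a|$ over the unit ball therefore has $|a|\le8|\mathbb Ev|<1$. The gradient vanishes there, so $(v-a)/|v-a|$ is centered. It is within $2|a|$ of $v$. ∎

**A comparison encoder.** Let $\ell$ be the first $d$ coordinates of $\Psi$, divided by $\sqrt d$. Independence of the factors and the fourth moments give

$$\mathrm{Var}|\ell|^2\le C/d,\qquad \|\ell\cdot\ell''\|=d^{-1/2},\qquad \|\ell\cdot\ell''\|_4^2\le C/d.$$

Normalize $\ell$, choosing any unit vector where $\ell=0$, and apply Lemma B.1 if needed. This gives a centered encoder $v$ with $\|v-\ell\|^2\le C/d$.

Since $T\succeq0$ and $\ell$ lies in its $\rho$-eigenspace, $\mathbb Ev\cdot v'\ge\rho(1-C/d)$. By Jensen's inequality, $S(v)\ge\kappa(\rho)-C/d$. Also

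$$\|v\cdot v''-\ell\cdot\ell''\|\le2\|v-\ell\|/\sqrt d+\|v-\ell\|^2\le C/d,$$

so $\|\kappa(v\cdot v'')-\kappa(0)-a_1\ell\cdot\ell''\|\le C/d$. This bounds $U(v)$, and bounds $H(v)$ by (1). We obtain

$$L_\gamma(v)\le-V(0)+\gamma a_1/\sqrt d+C/d. \tag{6}$$

For the unrestricted class, take $(\sqrt s,\sqrt{1-s}\,v)$, with $v$ in dimension $d-1$ and $s$ maximizing $V$. The same estimates apply, so in both classes

$$\inf L_\gamma\le-V_*+C/\sqrt d. \tag{7}$$

**Proof of Theorem 3.2.** Since $s,\sigma\le1$, (1) and (2) give $S-U\le V_*+CH$. Thus $\gamma_*<\infty$.

(a) We have $L_{\gamma_*}\ge-V_*$, so (7) gives

$$a_1\sigma\le H\le C/\sqrt d. \tag{8}$$

Then (2) and (7) give $V_*-V(s)+c\varepsilon^2\le C/\sqrt d$. Since $V_*>0$ and $V(s)\le C(1-s)$, we get $\operatorname{tr}\Sigma=1-s\ge c$. The rank bound follows from (8).

(b) For a wide kernel and $s<1$,

$$(1-s)V'(s)=(1-\rho_s)\kappa'(\rho_s)-(1-s)\kappa'(s)<0.$$

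Also $V'(1)<0$. So $V_*=V(0)$ and $V(s)\le V(0)-cs$. Both statements are trivial in the centered class, where $s=0$. Combining (1), (2), (6) and (8), and absorbing terms of order $s/\sqrt d$, gives

$$cs+c\varepsilon^2+\gamma a_1\Big(\sigma-\frac{1-s}{\sqrt d}\Big)\le\frac Cd.$$

The bracket is nonnegative by Cauchy–Schwarz. Therefore

$$s+\varepsilon^2\le C/d,\qquad \sigma^2\le1/d+Cd^{-3/2}. \tag{9}$$

Let $b_1,\dots,b_d$ be the singular values of $B$. They satisfy $\sum b_i^2=1-s-\varepsilon^2$ and $\sum b_i^4\le\sigma^2$. Hence

$$\sum_i(b_i-d^{-1/2})^2\le d\sum_i(b_i^2-1/d)^2\le C/\sqrt d.$$

Take $O$ from the polar decomposition of $B$.

(c) Some fixed encoder has loss strictly below $-V_*$. It remains available for all larger $n,d$, by ignoring inputs and padding outputs. So near-optimal encoders have $S-U\ge V_*+c$, and (2) forces $\sigma\ge c$. ∎

## C Exact minimizers

### C.1 The marginal terms

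Let $u$ be an encoder with uniform output, where $d\ge2$. Put $\mathfrak m=\mathbb E\phi(f)-\mathbb E\phi(u)$, and note that $|\mathfrak m|^2\ge a_1s$. The first identity below is standard (see [8]).

**Lemma C.1.** *We have $U(f)=U(u)+|\mathfrak m|^2$ and*

$$H(f)-H(u)\ge\frac{a_1^2\|\Sigma-I/d\|_F^2}{H(f)+H(u)}-\frac{2|\mathfrak m|^2}{\sqrt d}.$$

*Proof.* By rotation invariance, $\langle\phi(z),\mathbb E\phi(u)\rangle$ is constant in $z$. This gives the identity.

The quadratic form of $C_u$ at $\phi(z)-\mathbb E\phi(u)$ is also constant in $z$. Averaging it under both output laws gives $\langle C_f,C_u\rangle+\langle\mathfrak m,C_u\mathfrak m\rangle=H(u)^2$. Thus

$$H(f)^2-H(u)^2=\|C_f-C_u\|_{HS}^2-2\langle\mathfrak m,C_u\mathfrak m\rangle.$$

The nonzero eigenvalues of $C_u$ correspond to spherical harmonics of positive degree, so each has multiplicity at least $d$. Hence $\|C_u\|_{op}\le H(u)/\sqrt d$. Keep only the linear block of $C_f-C_u$, and divide by $H(f)+H(u)$. ∎

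### C.2 Facts about Gaussian directions

Write $X=(x,y)$ with $x\in\mathbb R^d$. Put $u=x/|x|$, $G=u\cdot u'$, $w=\mathbb E[G\mid X]$ and $\eta=d^{-1/16}$. Here and below, $o(\cdot)$ is uniform in $n$ and $f$ as $d\to\infty$.

**(G1)** Given $X$ and $G$, the vector $u'-Gu$ is uniform on a sphere of radius at most $1$ in $u^\perp$. On $\{||x|/\sqrt d-1|\le\eta\}$, the law of large numbers gives $\mathbb E[|G-\rho|\mid X]=o(1)$ uniformly.

**(G2)** The vector $\hat X=(\sqrt d\,u,y)$ has orthonormal coordinates, and $\|D\hat X\|_q\le C_q\|D\|_F$ for every matrix $D$ and fixed $q\ge2$. This follows from Gaussian moment bounds and the independence of $|x|$ and $u$.

**(G3)** For fixed $q$ and large $d$, $w>0$ almost surely and $\|w^{-1/2}\|_q\le C_q$. To see this, put $a=\rho|x|/\sqrt{1-\rho^2}$ and let $\xi$ be standard Gaussian. Then

$$w=\mathbb E_\xi\frac{a+\xi_1}{|ae_1+\xi|},\qquad \frac{\partial w}{\partial a}=\mathbb E_\xi\frac{\xi_2^2+\dots+\xi_d^2}{|ae_1+\xi|^3}.$$

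The derivative is positive, and is at least $c/\sqrt d$ for $a\le\sqrt d$. So $w\ge c\min(1,|x|/\sqrt d)$, and negative moments of the chi distribution give the claim.

**(G4)** For every unit vector $z$,

$$2\,\mathbb E[\kappa(z\cdot u')-\kappa(G)\mid X]\le-\kappa'(-1)\,w\,|z-u|^2.$$

Indeed, the conditional density of $u'$ increases with $u\cdot u'$. Pairing points by the reflection that exchanges $z$ and $u$ shows that the contribution of $\kappa_0$ is nonpositive. The linear part follows from $\mathbb E[u'\mid X]=wu$.

### C.3 Proof of Theorem 3.3

All normalized projections are centered and have the same loss, which satisfies (6). Let $f$ be any encoder in the class with loss at most this value. The proof in Appendix B gives (8) and (9) for $f$. We show that $f$ is a normalized projection.

**Step 1: coordinates.** Rotate the input so that $\mathbb E[fy^\top]=0$. Rotate the output so that $M=d\,\mathbb E[fu^\top]$ is symmetric and positive semidefinite. In this proof, redefine

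$$r=f-Mu,\qquad \varepsilon=\|r\|,\qquad Q=M^2-I,\qquad \nu=\|Q\|_F/d.$$

Then $\mathbb Er=m$ and $\mathbb E[r\hat X^\top]=0$. The function $Mu$ is the best approximation to $f$ that is linear in $u$. So (9) and $\mathbb E(|x|-\sqrt d)^2\le2$ give $\varepsilon^2\le C/d$. Since $\Sigma=M^2/d+\mathrm{Cov}(r)$, (9) also gives

$$\nu\le\|\Sigma-I/d\|_F+\varepsilon^2\le Cd^{-3/4}. \tag{10}$$

Define

$$\mathcal B=\{|r|>\eta\}\cup\{||x|/\sqrt d-1|>\eta\}.$$

Chebyshev's inequality gives $\Pr(\mathcal B)\le Cd^{-7/8}$, so $\Pr(\mathcal B)^{3/8}=o(d^{-1/4})$. Set

$$g=r\mathbf 1_{\mathcal B^c},\qquad h=(f-u)\mathbf 1_{\mathcal B},\qquad e=|(M-I)u|,$$

$$N^2=\|g\|^2+\mathbb E[w|h|^2]+\sqrt d\,\nu^2.$$

If $N=0$, then $M=I$ and $f=u$ almost surely. It therefore suffices to prove $L_\gamma(f)-L_\gamma(u)\ge(c-o(1))N^2$.

Since $\|M-I\|_F\le\|Q\|_F$, (G2) gives

$$\|e\|_q\le C_q\sqrt d\,\nu\le C_q\min(d^{1/4}N,\ d^{-1/4}).$$

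Let $p=1+\rho<2$. Hölder's inequality and (G3) give

$$\|e\mathbf 1_{\mathcal B}\|=o(N),\qquad \|h\|_{16/15}=o(d^{-1/4}N),\qquad \|h\|_p+\|r\mathbf 1_{\mathcal B}\|_p=o(N). \tag{11}$$

The first bound uses $\frac12=\frac18+\frac38$. For the second, factor $h=(\sqrt w\,h)\,w^{-1/2}\mathbf 1_{\mathcal B}$ and use $\frac{15}{16}=\frac12+\frac1{16}+\frac38$. The third uses the same factorization and $|r|\mathbf 1_{\mathcal B}\le|h|+e\mathbf 1_{\mathcal B}$. As $|h|\le2$ and $\|g\|\le Cd^{-1/2}$, we also obtain

$$\varepsilon^2\le\|g\|^2+4\|h\|_1+2\|e\mathbf 1_{\mathcal B}\|^2=o(d^{-1/4}N). \tag{12}$$

**Step 2: the exceptional set.** Let $\bar f=f-h$. This encoder equals $u$ on $\mathcal B$ and $f$ elsewhere. With $\Phi=\phi(f)-\phi(\bar f)$,

$$S(f)-S(\bar f)=2\langle\Phi,T\phi(u)\rangle+2\langle\Phi,T(\phi(\bar f)-\phi(u))\rangle+\langle\Phi,T\Phi\rangle.$$

The map $\phi$ is Lipschitz on the sphere, and $|\bar f-u|\le|g|+e$. By hypercontractivity, Hölder's inequality and (11), the last two terms are at most

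$$C\big(\|h\|_p\|g\|+\|h\|_{16/15}\|e\|_{16}+\|h\|_p^2\big)=o(N^2).$$

Applying (G4) to the first term gives

$$S(f)\le S(\bar f)-\kappa'(-1)\,\mathbb E[w|h|^2]+o(N^2). \tag{13}$$

**Step 3: expansion of the remaining part.** Write $\bar f=Mu+\bar r$, where $\bar r=g+(I-M)u\mathbf 1_{\mathcal B}$. Then $\|\bar r-g\|=o(N)$ and

$$\mathbb E|\bar r|^4\le\eta^2N^2+\|e\|_8^4\Pr(\mathcal B)^{1/2}=o(N^2).$$

The unit-norm constraint gives $2\bar r\cdot Mu=-u^\top Qu-|\bar r|^2$. With $\zeta=\frac12Qu+M\bar r$, it follows that

$$\bar f\cdot\bar f'-G=\bar r\cdot\bar r'-\tfrac G2(|\bar r|^2+|\bar r'|^2)+\zeta\cdot(u'-Gu)+\zeta'\cdot(u-Gu').$$

By (G1), each of the last two terms has mean zero given $G$. Each has second moment at most

$$\|\zeta\|^2/(d-1)\le C\nu^2+C(1/d+\nu)N^2=o(N^2),$$

where we used $\|M\|_{op}^2\le1+d\nu$. Thus $\|\bar f\cdot\bar f'-G\|^2=o(N^2)$. Taylor's formula at $G$ gives

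$$\begin{aligned}S(\bar f)-S(u)&=\mathbb E\big[\kappa'(G)(g\cdot g'-G|g|^2)\big]+o(N^2)\\&=\kappa'(\rho)\langle g,(T-\rho)g\rangle+o(N^2).\end{aligned} \tag{14}$$

The second line uses $2|g||g'|\le|g|^2+|g'|^2$ and (G1) on the support of $g$.

**Step 4: the spectral gap.** By (11), $\mathbb Eg=m+o(N)$, so $s=|\mathbb Eg|^2+o(N^2)$.

Next, $\mathbb E[g\hat X^\top]=-\mathbb E[r\mathbf 1_{\mathcal B}\hat X^\top]$. This has Frobenius norm $o(N)$, by duality, (G2) and (11). Replacing $\hat X$ by $X$ changes it by at most $\eta\|g\|$, by Bessel's inequality applied to $(|x|/\sqrt d-1)g$. So the degree-one Hermite part of $g$ has norm $o(N)$.

Since $T$ acts as $\rho^j$ in degree $j$,

$$\langle g,(T-\rho)g\rangle\le(1-\rho)s-\rho(1-\rho)\|g-\mathbb Eg\|^2+o(N^2). \tag{15}$$

**Step 5: conclusion.** Lemma C.1, with (8), (10) and (12), gives

$$(U+\gamma H)(f)-(U+\gamma H)(u)\ge a_1s+c\sqrt d\,\nu^2-o(N^2).$$

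Together with (13)–(15), this shows that

$$L_\gamma(f)-L_\gamma(u)\ge\big[a_1-(1-\rho)\kappa'(\rho)\big]s+c\big(\|g-\mathbb Eg\|^2+\mathbb E[w|h|^2]+\sqrt d\,\nu^2\big)-o(N^2).$$

The square bracket is positive for wide kernels, and $s=0$ for centered encoders. In either case, the first term is at least $c|\mathbb Eg|^2-o(N^2)$. The right side is therefore at least $(c-o(1))N^2$, which forces $N=0$.

**The explicit threshold.** Scaling the kernel does not change $\gamma_*$, so take $\kappa(t)=e^t$, and let $f$ be centered. Put $b=(1+\rho)^2$. On $[-1,1]$ we have $e^{bt}\le1+bt+e^bt^2$. Lemma A.1 and $U\ge1$ then give

$$S-U-V_*\le\frac{e^\rho}{1+\rho}\,(1-\rho)e^{(1+\rho)^2}\sigma^2\le8\sigma^2.$$

Here $e^\rho/(1+\rho)\le e/2$, and $(1-\rho)e^{(1+\rho)^2}<5.5$, its maximum being at $\rho=1/\sqrt2$.

The spectral bound $S-U\le\rho(e-U)$ gives a second estimate:

$$S-U-V_*\le\sum_{j\ge2}\frac{\rho-\rho^j}{j!}\le\rho(1-\rho)\sum_{j\ge2}\frac{j-1}{j!}\le\frac14.$$

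Hence $S-U-V_*\le\min(8\sigma^2,\frac14)\le\sqrt2\,\sigma\le\sqrt2\,H$. ∎

## D Noncompact factors

**Proof of Theorem 4.1.** Take $\kappa(t)=e^{\beta(t-1)}$ with $\kappa(\rho)\le\theta_0/4$. We use a form of MinHash [14].

Choose a stable set $\mathcal S$ of probability $\mu$. Let $J$ be the first $i\le d$ with $X_i\in\mathcal S$, and let $J=d$ if there is none. Considering the first index at which either view lies in $\mathcal S$ gives

$$\Pr(J=J')\ge\big(1-(1-\mu)^d\big)\theta_0/2,\qquad \max_i\Pr(J=i)\le\mu+(1-\mu)^d.$$

Encode $X$ by the $J$th basis vector, and center it with Lemma B.1. Let $d\to\infty$, then $\mu\to0$. These encoders have $U\to\kappa(0)$, $H\to0$ and $\liminf S\ge\theta_0/2$. So for every $\gamma$,

$$\limsup_{d\to\infty}\ \inf L_\gamma\le\kappa(0)-\theta_0/2<-V_*.$$

Thus $\gamma_*=\infty$.

For large $d$, a near-optimal encoder has negative loss, so $H\le1/\gamma$. Since $U\ge\kappa(0)$, it also has $S\ge\theta_0/2-o(1)$. On the other hand, (4) and (1) give

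$$S\le\theta_0/4+C\varepsilon^2+C\gamma^{-1/2},$$

with $C$ independent of $\gamma$. For large $\gamma$ this forces $\varepsilon\ge c$.

The last assertion is a version of a known link between compactness and uniform integrability [15]. We give a direct proof. Let $A$ have density $a$ and distance $\delta>0$ from the compact operators. Let $D_K$ have kernel $(a-K)_+$. Since $A-D_K$ is Hilbert–Schmidt, $\|D_K\|\ge\delta$. By dominated convergence, $\|D_K1\|\to0$ as $K\to\infty$.

Fix $\Lambda>0$. Choose $g\ge0$ with $\|g\|=1$ and $\langle g,D_Kg\rangle\ge\delta/2$, and put $h=g\mathbf 1_{g>\Lambda}$. For large $K$,

$$\langle h,Ah\rangle\ge\delta/2-2\Lambda\|D_K1\|\ge\delta/3.$$

The sets $\mathcal S_t=\{h^2>t\}$ have probability at most $\Lambda^{-2}$, and $\int_0^\infty\Pr(\mathcal S_t)\,dt\le1$. By Cauchy–Schwarz,

$$\int_0^\infty\Pr(X_1,X_1'\in\mathcal S_t)\,dt=\mathbb E\min(h,h')^2\ge\frac{(\mathbb Ehh')^2}{\mathbb E\max(h,h')^2}\ge\frac{\delta^2}{18}.$$

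Some $\mathcal S_t$ is therefore stable with $\theta_0=\delta^2/18$. Let $\Lambda\to\infty$. ∎

**Proof of Proposition 4.2.** Here $A=\rho I+(1-\rho)\mathbb E$. So $S-U\le\rho(\kappa(1)-U)$, with equality exactly when $\phi(f)$ is a sum of functions of single factors. For $u$ with uniform output, Lemma C.1 gives

$$L_\gamma(f)\ge-\rho(\kappa(1)-U(u))+\gamma H(u)+(\rho-2\gamma/\sqrt d)\,|\mathfrak m|^2.$$

Single-factor encoders with uniform output exist because the factors are atomless. They attain this bound with $\mathfrak m=0$.

Conversely, a minimizer must have $\mathfrak m=0$. All $a_j$ are positive, so its output has the moments of the uniform law and is uniform. It must also have $\phi(f)$ additive. In particular $f=\sum_if_i(X_i)$ with each $f_i$ of mean zero, and $f\otimes f$ has no two-factor component.

The $\{i,j\}$ component of $f\otimes f$ is $f_i\otimes f_j+f_j\otimes f_i$. Its squared norm is at least $2\|f_i\|^2\|f_j\|^2$. So only one $f_i$ is nonzero. ∎

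## E Mutual information

**Proof of Proposition 3.4.** Put

$$\mathsf C=\tfrac12\log(1+\varsigma^{-2}),\qquad F(t)=-\tfrac12\log(1-\rho+\rho e^{-2t}).$$

The function $\rho t-F(t)$ vanishes at $0$ and strictly increases for $t\ge0$. We use three classical results [18, 19].

1. *Conditional entropy power inequality.* If $P,Q$ are standard Gaussian in $\mathbb R^k$ with correlation $\sqrt\rho$, and $D-P-Q$ is a Markov chain, then $I(D;Q)\le kF(I(D;P)/k)$.
2. *Gaussian rate–distortion theorem.* Estimating a standard Gaussian vector with squared error $\Delta\le1$ per coordinate requires $-\frac12\log\Delta$ nats per coordinate. Deterministic quantizers attain this asymptotically.
3. *Gaussian channel coding theorem.* We have $I(W;X)\le d\mathsf C$. Every rate below $\mathsf C$ is achieved by codes on the sphere of radius $\sqrt d$, with vanishing maximal error.

*Upper bound.* Rotate so that $X=(x,y)$, with $x\in\mathbb R^d$ and $\mathbb E[Wy^\top]=0$. Split $Y=(Y_x,Y_y)$ in the same way, and put $t=I(W;x)/d$. Affine regression estimates $x$ with error $1-\mathcal R$ per coordinate, so result 2 gives $t\ge\mathcal R/2$.

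The vector $Y_x$ is independent of $Y_y$, and is obtained from $x$ by scaling and adding independent noise. Results 1 and 3 therefore give

$$\begin{aligned}I(W;Y)&\le I(W;Y_x)+I(W,x;Y_y)\\&\le dF(t)+\rho\,I(W;y\mid x)\\&\le d\big[\rho\mathsf C-(\rho t-F(t))\big].\end{aligned} \tag{16}$$

*Lower bound.* Fix $R<\mathsf C$ and an integer $K$. Quantize $Kd$ coordinates of $X$ to an index $J$ of $dR$ nats, with error $e^{-2R/K}+o(1)$ per coordinate. Let $\sqrt d\,f$ be the channel codeword for $J$.

The index estimates the corresponding coordinates of $Y$ with error $1-\rho+\rho e^{-2R/K}+o(1)$. By Fano's inequality and result 2,

$$I(W;Y)\ge I(J;Y)-o(d)\ge dKF(R/K)-o(d).$$

Let $K\to\infty$ and $R\to\mathsf C$. Together with (16), this shows that $\sup_fI(W;Y)/d\to\rho\mathsf C$. For encoders within $o(d)$ of the supremum, (16) forces $t\to0$, and hence $\mathcal R\to0$. ∎
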